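# Why Do Greedy Task Orderings Need Repetition? Short Proofs for Continual Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit greedy task orderings for jointly realizable linear regression tasks. Tsipory et al. (2025) separated two regimes: a single greedy pass can end with an average loss of at least $\frac18-\frac1{4d}$ in dimension $d$, while $k$ greedy steps with repetition guarantee a loss of $\mathcal O(1/\sqrt[3]{k})$. We give short, self-contained proofs of both statements. For the first, we replace a long computer-assisted argument with a closed-form task collection in which each step erases one coordinate of the error. Its final loss is exactly $\frac18-\frac1{8(d-1)}$ for every $d\ge3$. For the second, a one-step potential inequality gives the stronger bound $2/\sqrt{k+2}$.

## 1 Introduction

In continual learning, a model is fitted to one task at a time, and each new fit may undo earlier ones. A learner who controls the order of the tasks may try to limit this damage by always choosing the task it currently fits worst.

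Tsipory et al. [1] analyzed such *greedy* orderings in linear regression. Their main result is a separation in two parts. Without repetition, greedy orderings can forget catastrophically (their Theorem 5.2). With repetition, the Maximum Distance ordering converges at a rate independent of the data (their Theorem 5.3).

Both proofs are involved. The lower bound defines its iterates by a nonlinear recursion and approximates that recursion through a differential equation. It then verifies greediness by lengthy estimates for $d\ge25{,}000$, and by a four-day computation in lower dimensions. The upper bound controls the growth of the steps by comparing them with an auxiliary nonlinear recurrence. This motivates two questions:

- *Can the failure of a single pass be checked by hand?*
- *Can convergence under repetition be proved one step at a time?*

We answer both affirmatively. Our proofs use only elementary linear algebra and invoke no outside results.

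**Summary of our contributions.**

1. We construct a task collection whose greedy ordering, iterates, and loss all have closed forms. It yields the lower bound of [1] in every dimension $d\ge3$, instead of $d\ge30$ (Section 4.1).
2. We derive the upper bound of [1], with exponent $1/2$ instead of $1/3$, from a single short lemma (Section 4.2). The exponent also follows from earlier work on Polyak steps [4]; our contribution here is the proof.
3. As a supplement, we show that this exponent is tight in linear regression (Section 4.3).

## 2 Setting and Background: Learning by projections

We use the setting of [1, 2].

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf X^+$ for the pseudoinverse, $\mathbf e_j$ for the standard basis vectors, and $[n]=\{1,\dots,n\}$.

There are $T$ tasks $(\mathbf X_m,\mathbf y_m)$, with $\mathbf X_m\in\mathbb R^{n_m\times d}$ and $R\triangleq\max_m\|\mathbf X_m\|$. Given an ordering $\tau:[k]\to[T]$, the learner trains on each task to convergence, which amounts to the following scheme [2].

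> **Scheme 1 (Continual linear regression).** Set $\mathbf w_0=\mathbf 0$. For $t=1,\dots,k$, set
> $$\mathbf w_t=\mathbf w_{t-1}-\mathbf X_{\tau(t)}^+\big(\mathbf X_{\tau(t)}\mathbf w_{t-1}-\mathbf y_{\tau(t)}\big).$$

**Assumption 2.1 (Joint realizability).** Some $\mathbf w$ satisfies $\mathbf X_m\mathbf w=\mathbf y_m$ for all $m$. We denote the minimum-norm such vector by $\mathbf w_\star$, and exclude the trivial case $\mathbf w_\star=\mathbf 0$.

**Definition 2.2 (Average loss).**
$$\mathcal L(\mathbf w)\triangleq\frac{1}{\|\mathbf w_\star\|^2R^2}\cdot\frac1T\sum_{m=1}^T\|\mathbf X_m(\mathbf w-\mathbf w_\star)\|^2 .$$

**Geometric interpretation.** Let $\mathbf P_m\triangleq\mathbf I-\mathbf X_m^+\mathbf X_m$ be the orthogonal projection onto $\ker\mathbf X_m$. Since $\mathbf y_m=\mathbf X_m\mathbf w_\star$, the error $\mathbf u_t\triangleq\mathbf w_t-\mathbf w_\star$ satisfies
$$\mathbf u_0=-\mathbf w_\star,\qquad \mathbf u_t=\mathbf P_{\tau(t)}\mathbf u_{t-1}.$$

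## 3 Greedy orderings: Definitions and intuition

**Definition 3.1 (Greedy rules).** At iteration $t$, the *Maximum Distance* (MD) rule picks an available task $m$ that maximizes $\|(\mathbf I-\mathbf P_m)\mathbf u_{t-1}\|$. The *Maximum Residual* (MR) rule picks one that maximizes $\|\mathbf X_m\mathbf u_{t-1}\|$. In a *single pass*, only unseen tasks are available and $k=T$. *With repetition*, all tasks are always available.

**What repetition provides.** Consider the distance to the farthest task,
$$\rho(\mathbf u)\triangleq\max_{m\in[T]}\|(\mathbf I-\mathbf P_m)\mathbf u\| .$$
As a maximum of seminorms, $\rho$ is a seminorm, and $\rho(\mathbf u)\le\|\mathbf u\|$. Since $\mathbf X_m=\mathbf X_m(\mathbf I-\mathbf P_m)$, we have $\|\mathbf X_m\mathbf u\|\le R\rho(\mathbf u)$, and therefore
$$\mathcal L(\mathbf w_k)\le\rho(\mathbf u_k)^2/\|\mathbf w_\star\|^2. \tag{1}$$
With repetition, the MD step from $\mathbf u$ has length exactly $\rho(\mathbf u)$, so small steps certify a small loss. In a single pass, the step length says nothing about the tasks already seen.

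## 4 Failure and convergence of greedy orderings

### 4.1 A single pass can fail

**Theorem 4.1 (Single-pass lower bound).** For every $d\ge3$, there are $T=d-1$ jointly realizable tasks in $\mathbb R^d$, of ranks $d-1,d-2,\dots,1$, on which the single-pass MD and MR orderings coincide, meet no ties, and end with
$$\mathcal L(\mathbf w_T)=\frac18-\frac1{8(d-1)}\ \ge\ \frac18-\frac1{4d}.$$

This implies Theorem 5.2 of [1]. In our collection, task $m$ requires that coordinate $m$ of the error vanish and that the later coordinates keep their *initial proportions*. Until task $m$ is learned, its second requirement holds automatically, so the greedy rules simply erase the largest coordinate that still has a task. Subsequent erasures distort the proportions, and this is the forgetting. The proof is in Appendix A.

### 4.2 Repetition guarantees convergence

**Theorem 4.2 (Upper bound with repetition).** For any jointly realizable tasks, any tie-breaking, and any $k\ge1$, the MD ordering with repetition satisfies
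$$\mathcal L(\mathbf w_k)\le\frac{2}{\sqrt{k+2}} .$$

This implies the $\mathcal O(1/\sqrt[3]{k})$ bound in Theorem 5.3 of [1]. The difficulty is that $\rho(\mathbf u_t)$ can increase from one step to the next. We therefore track the potential
$$\|\mathbf u_t-\mathbf z\|^2+\lambda\,\rho(\mathbf z)^2,$$
where $\mathbf z$ is an auxiliary point that trails the iterates. Each greedy step contracts this potential, provided that we lower $\lambda$ by $4$. The proof is in Appendix B.

### 4.3 Extension: The exponent is tight

**Proposition 4.3 (Lower bound with repetition).** For every $k\ge1$, there are $2k+1$ jointly realizable rank-one tasks in $\mathbb R^{k+2}$ on which the MD ordering with repetition, breaking ties toward the smallest index, satisfies $\mathcal L(\mathbf w_k)\ge1/(12\sqrt{k+1})$.

The proof is in Appendix C. Neither theorem depends on it.

## 5 Discussion and related work

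**Greedy orderings in continual learning.** The separation itself is due to Tsipory et al. [1], who build on the projection viewpoint of Evron et al. [2]. From their lower bound we keep the idea of $d-1$ tasks of decreasing rank, each introducing one new coordinate. Their steps also move the earlier coordinates, which makes greediness delicate to verify. Our steps are mutually orthogonal, and the score of an unseen task never changes. Their upper bound starts from a projection inequality that we also use, and reprove in Eq. (4). We do not treat their numerical three-dimensional example.

**Last iterates of subgradient methods.** An MD step with repetition is a subgradient step on $\rho$ with the Polyak step size. Zamani and Glineur [4] determined the exact last-iterate rate of that method on convex Lipschitz functions, which has order $k^{-1/4}$. Combined with Eq. (1), their theorem already gives a loss of $\mathcal O(1/\sqrt k)$, and their worst-case example is the general convex counterpart of Proposition 4.3. (We quote [4] from memory and have not compared the proofs line by line.) By giving up the exact constant, we obtain a direct one-step argument.

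The device of a comparison point that averages past iterates comes from Zamani and Glineur [3]. Minimizing our potential over $\mathbf z$ gives a multiple of a Moreau envelope of $\rho^2$. Envelopes whose parameter shrinks toward the horizon appear in the SGD analyses of Grimmer and Shen [5] and Condat and Richtárik [6]. In Lemma B.1, the step sizes depend on the iterate, and the envelope contracts multiplicatively.

**Greedy or random?** Random orderings with replacement are now known to reach an expected loss of $\mathcal O(1/k)$ [7, 8]. By Proposition 4.3, the MD ordering is thus slower in the worst case even when it may repeat tasks.

**Future work.** We have not optimized the constant $1/8$. It would also be useful to know what the MR rule guarantees with repetition, since its steps need not have length $\rho(\mathbf u_t)$.

## A Appendix to Section 4.1: Proof of the single-pass lower bound

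**Recall Theorem 4.1.** For $d\ge3$, there are $T=d-1$ jointly realizable tasks of ranks $d-1,\dots,1$ on which single-pass MD and MR coincide, meet no ties, and end with loss $\frac18-\frac1{8T}\ge\frac18-\frac1{4d}$.

### A.1 Construction details

Define positive numbers $c_1,\dots,c_d$ by
$$c_j^2=\frac1{T+j-1}-\frac1{T+j}\quad(j\in[T]),\qquad c_d^2=\frac1{2T}.$$
Then $c_1>c_2>\dots>c_T$. For $0\le t\le T$, let
$$\mathbf v_t\triangleq\sum_{j=t+1}^dc_j\mathbf e_j,\qquad\text{so that, by telescoping,}\qquad\|\mathbf v_t\|^2=\frac1{T+t}.$$

For $m\in[T]$, let $\mathbf P_m$ be the orthogonal projection onto
$$V_m\triangleq\operatorname{span}(\mathbf e_1,\dots,\mathbf e_{m-1},\mathbf v_m),$$
and define task $m$ by $\mathbf X_m=\mathbf I-\mathbf P_m$ and $\mathbf y_m=-\mathbf X_m\mathbf v_0$. This agrees with the notation of Section 2, since $\ker\mathbf X_m=V_m$. Task $m$ has rank $d-m$, we have $R=1$, and the MD and MR rules are identical.

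The vector $-\mathbf v_0$ solves every task. It is the only joint solution, because $V_1\cap V_2=\{\mathbf 0\}$: the line $V_1$ is spanned by $\mathbf v_1$, whose second coordinate is nonzero, whereas $V_2\perp\mathbf e_2$. Hence $\mathbf w_\star=-\mathbf v_0$ and $\mathbf u_0=\mathbf v_0$.

### A.2 Identifying the greedy ordering

For $0\le t<m\le T$, the vector $\mathbf v_t-c_m\mathbf e_m=\sum_{t<j<m}c_j\mathbf e_j+\mathbf v_m$ lies in $V_m$, while $\mathbf e_m\perp V_m$. Therefore
$$\mathbf X_m\mathbf v_t=c_m\mathbf e_m. \tag{2}$$

Suppose that tasks $1,\dots,t$ have been learned and $\mathbf u_t=\mathbf v_t$, as is the case for $t=0$. By Eq. (2), each unseen task $m$ has score $c_m$. So task $t+1$ is the unique greedy choice, and $\mathbf u_{t+1}=\mathbf v_t-c_{t+1}\mathbf e_{t+1}=\mathbf v_{t+1}$. By induction, $\mathbf u_T=\mathbf v_T=c_d\mathbf e_d$.

### A.3 Computing the loss

The spanning vectors of $V_m$ are mutually orthogonal. The vector $\mathbf v_T$ is orthogonal to $\mathbf e_1,\dots,\mathbf e_{m-1}$, and $\langle\mathbf v_T,\mathbf v_m\rangle=c_d^2=\frac1{2T}$. Thus
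$$\|\mathbf X_m\mathbf v_T\|^2=\|\mathbf v_T\|^2-\frac{\langle\mathbf v_T,\mathbf v_m\rangle^2}{\|\mathbf v_m\|^2}=\frac1{2T}-\frac{T+m}{4T^2}=\frac{T-m}{4T^2}.$$
Since $\|\mathbf w_\star\|^2R^2T=1$, we conclude that
$$\mathcal L(\mathbf w_T)=\sum_{m=1}^T\frac{T-m}{4T^2}=\frac18-\frac1{8T}\ge\frac18-\frac1{4d},$$
where the last step uses $2T\ge d$. ∎

## B Appendix to Section 4.2: Proof of the upper bound with repetition

**Recall Theorem 4.2.** The MD ordering with repetition satisfies $\mathcal L(\mathbf w_k)\le2/\sqrt{k+2}$.

**Lemma B.1 (One greedy step).** Let $\mathbf u,\mathbf z\in\mathbb R^d$, and let $\mathbf P\in\{\mathbf P_1,\dots,\mathbf P_T\}$ satisfy $\|(\mathbf I-\mathbf P)\mathbf u\|=\rho(\mathbf u)$. For $\lambda\ge4$, set $q=1-1/\lambda$ and $\mathbf z'=q\mathbf z+\mathbf u/\lambda$. Then
$$\|\mathbf P\mathbf u-\mathbf z'\|^2+(\lambda-4)\,\rho(\mathbf z')^2\ \le\ q^2\big(\|\mathbf u-\mathbf z\|^2+\lambda\,\rho(\mathbf z)^2\big). \tag{3}$$

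*Proof.* Write $\mathbf Q=\mathbf I-\mathbf P$, $a=\rho(\mathbf u)=\|\mathbf Q\mathbf u\|$, and $b=\rho(\mathbf z')\ge\|\mathbf Q\mathbf z'\|$. Expanding $\mathbf P\mathbf u-\mathbf z'=(\mathbf u-\mathbf z')-\mathbf Q\mathbf u$, and then using $\mathbf u-\mathbf z'=q(\mathbf u-\mathbf z)$ and Cauchy–Schwarz,
$$\|\mathbf P\mathbf u-\mathbf z'\|^2=\|\mathbf u-\mathbf z'\|^2-a^2+2\langle\mathbf Q\mathbf u,\mathbf Q\mathbf z'\rangle\le q^2\|\mathbf u-\mathbf z\|^2-a^2+2ab. \tag{4}$$
Since $\rho$ is a seminorm, $q\rho(\mathbf z)=\rho(\mathbf z'-\mathbf u/\lambda)\ge|b-a/\lambda|$. Squaring, multiplying by $\lambda$, and dropping $a^2/\lambda$ gives
$$\lambda b^2\le q^2\lambda\,\rho(\mathbf z)^2+2ab. \tag{5}$$
Adding Eqs. (4) and (5) and using $4ab-a^2\le4b^2$ yields Eq. (3). ∎

*Proof of Theorem 4.2.* Let $\lambda_t=4(k+1-t)$, $\mathbf z_0=\mathbf 0$, and $\mathbf z_{t+1}=(1-1/\lambda_t)\mathbf z_t+\mathbf u_t/\lambda_t$. For $0\le t\le k$, define
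$$\Phi_t\triangleq\|\mathbf u_t-\mathbf z_t\|^2+\lambda_t\,\rho(\mathbf z_t)^2 .$$
Then $\Phi_0=\|\mathbf w_\star\|^2$, and Lemma B.1 gives $\Phi_{t+1}\le(1-1/\lambda_t)^2\Phi_t$ for $t<k$. Since $(1-\frac1{4n})^4\le e^{-1/n}\le\frac n{n+1}$,
$$\frac{\Phi_k}{\|\mathbf w_\star\|^2}\le\prod_{n=2}^{k+1}\Big(1-\frac1{4n}\Big)^2\le\prod_{n=2}^{k+1}\sqrt{\frac n{n+1}}=\sqrt{\frac2{k+2}} .$$
Finally, $\lambda_k=4$, so the triangle and Cauchy–Schwarz inequalities give
$$\rho(\mathbf u_k)^2\le\big(\|\mathbf u_k-\mathbf z_k\|+\rho(\mathbf z_k)\big)^2\le\tfrac54\,\Phi_k .$$
The theorem follows from Eq. (1) and $\frac54\sqrt2<2$. ∎

## C Appendix to Section 4.3: Tightness of the exponent

**Recall Proposition 4.3.** For some $2k+1$ jointly realizable rank-one tasks in $\mathbb R^{k+2}$, MD with repetition and smallest-index tie-breaking has $\mathcal L(\mathbf w_k)\ge1/(12\sqrt{k+1})$.

### C.1 Construction details

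Let $b_0=0$. For $j\in[k+1]$, define
$$b_j=\frac1{4(k+2-j)},\qquad p_j=\sqrt{b_j-b_{j-1}},\qquad\mathbf g_j=\sum_{i\le j}p_i\mathbf e_i-\sqrt{1-b_j}\,\mathbf e_{j+1}.$$
Each $\mathbf g_j$ is a unit vector. Task $j\le k+1$ is the equation $\mathbf g_j^\top\mathbf w=-p_1$, and the remaining $k$ tasks are copies of task $k+1$. The vector $-\mathbf e_1$ solves all tasks, so $\|\mathbf w_\star\|\le1$. Also $R=1$.

For $i\le k$ we have $p_{i+1}^2=4b_i^2/(1-4b_i)$. Hence, for $i<j$,
$$\langle\mathbf g_i,\mathbf g_j\rangle=b_i-p_{i+1}\sqrt{1-b_i}=-r_i,\qquad r_i\triangleq b_i\Big(2\sqrt{\tfrac{1-b_i}{1-4b_i}}-1\Big).$$
Note that $r_i\ge b_i$ and that $r_i$ increases with $i$.

### C.2 Identifying the greedy ordering

Let $a_1=p_1$ and $a_{i+1}=(1+r_i)a_i$, so that $a_{t+1}=p_1+\sum_{i\le t}r_ia_i$. We claim that $\mathbf w_t=-\sum_{i\le t}a_i\mathbf g_i$ for $0\le t\le k$. This holds for $t=0$. If it holds for $t$, then the residuals are
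$$\mathbf g_j^\top\mathbf w_t+p_1=\begin{cases}a_{t+1},&j>t,\\[2pt] r_j\sum_{j<i\le t}a_i,&j\le t.\end{cases}$$
The second expression lies in $[0,a_{t+1})$, because $r_j\le r_i$ for $i>j$. The rows have unit norm, so the MD scores are the absolute residuals. The rule therefore selects task $t+1$ and subtracts $a_{t+1}\mathbf g_{t+1}$, proving the claim.

### C.3 Bounding the loss

After $k$ steps, $k+1$ of the $2k+1$ tasks have residual $a_{k+1}$. Using $a_1^2=b_1$, $r_i\ge b_i$, and $(1+\frac1{4n})^4\ge\frac{n+1}n$,
$$\mathcal L(\mathbf w_k)\ge\frac{a_{k+1}^2}2\ge\frac1{8(k+1)}\prod_{n=2}^{k+1}\Big(1+\frac1{4n}\Big)^2\ge\frac{\sqrt{(k+2)/2}}{8(k+1)}\ge\frac1{12\sqrt{k+1}}.\qquad∎$$
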